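\documentclass[amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dv}{\mathop{\rm div}}
\newcommand{\pf}{\noindent{\em Proof - }}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Resource allocation on planar lattices at finite temperature -
an exact Pareto law near balance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The resource allocation model of Wong and Saad is studied on the honeycomb, square and triangular lattices at a fixed temperature $T>0$, in the limit where the mean capacity $m$ tends to zero and the number of nodes is much larger than $m^{-2}$. The capacities are independent and identically distributed, with unit variance and finite moments. The cost $\phi$ is even and uniformly convex, and $\phi'(y)-y$ has a finite limit at large currents, as for the quadratic and frictional costs. The resources, in units of $m$, are proved to follow a Pareto (Lomax) law with exponent $1+T/T_c$, where $T_c=\tan(\pi/c)/4\pi$ and $c$ is the connectivity. The rescaled prices converge to a random field with Gamma marginals. This field is strictly positive for $T>T_c$, and vanishes on a set of Hausdorff dimension $1-T/T_c$ for $T<T_c$. For the quadratic cost, two dimensions are shown to be marginal: the resources condense on a ring, and are exponentially distributed in three or more dimensions and on random regular graphs.
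\end{abstract}

\maketitle

\section{Introduction}

Statistical physics has been most successful with disordered optimization problems when the underlying network is locally a tree. An example with real variables is the resource allocation model of Wong and Saad~\cite{ws,ws0}. Its nodes have random surpluses or deficits, and currents of convex cost must remove all the deficits. Wong and Saad formulated the model at a general temperature and derived its Bethe recursion. They then examined, at zero temperature, how the distributions of resources and chemical potentials depend on the connectivity, the mean capacity and the cost function.

Many distribution networks, however, are laid out in the plane. They have loops of all lengths, and the Bethe approximation does not apply. The loops matter most near balance, when the mean capacity is small and resources have to travel far.

The closest rigorous work on such networks concerns zero temperature and quadratic cost, where the price iteration of Ref.~\cite{ws} is the toppling rule of the divisible sandpile~\cite{lp}. Criteria for stabilization are known~\cite{lmpu,bps}. Bou-Rabee and Panagiotis~\cite{bp} recently found the growth rate of the iteration at exact balance and, in low dimensions, its scaling limit as an optimal stopping value. These results do not concern the Gibbs measure at positive temperature.

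In this paper we determine the resource distribution of the nearly balanced planar model at every positive temperature, for a class of costs containing the quadratic and frictional ones. A conserved nonnegative quantity in equilibrium is normally exponentially distributed, and we confirm this on random regular graphs. In the plane the distribution is instead a power law, whose exponent varies continuously with the temperature and can be computed exactly. The limiting price field also has a critical temperature. Below it, points of zero price, which are the analogues of the unsaturated nodes of Ref.~\cite{ws}, survive on a fractal set.

The mechanism has two parts. Locally, the resources are exponential, with a rate proportional to the price. On large scales, the price solves an elliptic equation with white noise and a logarithmic potential, and the dimensional reduction of Parisi and Sourlas~\cite{ps,klp} gives it a Gamma distribution. We use dimensional reduction in the form proved for smooth convex potentials by Albeverio, De Vecchi and Gubinelli~\cite{adg}. Our work consists in deriving the singular equation from the Gibbs measure, proving that it is insensitive to friction and to the capacity distribution, and determining its zero set.

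That a Gamma mixture of exponentials is a power law is the basis of superstatistics~\cite{super}, where the Gamma distribution is assumed or derived from a model of fluctuations in time. Pareto laws also arise from multiplicative dynamics of wealth~\cite{bm}. Here the law arises in equilibrium, from short-range interactions and additive quenched disorder. The question whether a singular drift keeps a random field away from zero has been studied for parabolic equations~\cite{dmz}.

Section~\ref{sec:model} introduces the model and states the results. Local equilibrium is established in section~\ref{sec:local}, and the price field is constructed in section~\ref{sec:field}. The resource distribution is derived for the quadratic cost in section~\ref{sec:resource} and for general costs in section~\ref{sec:general}. Section~\ref{sec:critical} treats the critical temperature, and section~\ref{sec:other} networks of other dimensions. We conclude with the questions left open.

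\section{The model}
\label{sec:model}

Consider a connected network of $N$ nodes, each with $c$ neighbors. Node $i$ has capacity $\Lambda_i=m+\xi_i$, and $y_{ij}=-y_{ji}$ is the current from $j$ to $i$. We write $(\dv y)_i=\sum_jy_{ij}$, $(\nabla u)_{ij}=u_i-u_j$ and $-\Delta=\dv\nabla$. The {\it resource} of node $i$ is $r_i=\Lambda_i+(\dv y)_i$. At temperature $T=\beta^{-1}$ the currents are drawn from the Gibbs measure with partition function
\begin{equation}
Z=\int\prod_{(ij)}dy_{ij}\,e^{-\beta\phi(y_{ij})}\prod_i\Theta(r_i),
\end{equation}
where $\Theta$ is the step function. This is the ensemble of the Bethe recursion in Ref.~\cite{ws}. The {\it price} of node $i$ is $u_i=T\,\partial\ln Z/\partial\Lambda_i$, which is minus its chemical potential. Two assumptions are made throughout.

(A1) The $\xi_i$ are independent, with a fixed common distribution of mean 0, variance 1 and finite moments of all orders.

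(A2) The cost $\phi$ is even, $\phi(y)-\gamma y^2/2$ is convex for some $\gamma>0$, and $n(y)\equiv\phi'(y)-y$ has a finite limit $n_\infty$ as $y\to+\infty$.

Here $\phi'$ is the right derivative, and $n$ is bounded. The frictional cost $y^2/2+n_\infty|y|$ satisfies (A2) for any $n_\infty\ge0$. The anharmonic cost of Ref.~\cite{ws}, which has cubic growth, does not.

We study the {\it nearly balanced limit}
\begin{equation}
T>0\mbox{ fixed},\qquad m\downarrow0,\qquad Nm^2\to\infty .
\label{limit}
\end{equation}
The last condition makes $\sum_i\Lambda_i$ positive, and hence $Z>0$, with probability tending to 1. Thermal quantities are considered on this event only. Thermal averages are denoted by $\langle\cdot\rangle$. The symbols $\E$ and $\Prob$ refer to all the randomness, including a uniformly chosen node or link when the index is omitted, and $\|\cdot\|_p$ is the corresponding norm. Constants $C$ do not depend on $m$ or $N$.

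By a {\it planar lattice} we mean the honeycomb, square or triangular lattice ($c=3,4,6$), with $L\times L$ primitive cells and periodic boundary conditions. It is drawn with one node per unit area, and $[x]$ is the node nearest to the point $x$. On slowly varying functions its Laplacian is $a=\cot(\pi/c)$ times the continuum one. Let
\begin{equation}
T_c=\frac1{4\pi a},\qquad \tau=aT,\qquad \alpha=1+4\pi\tau=1+\frac T{T_c}.
\end{equation}

\begin{theorem}
\label{th:pareto}
Assume (A1) and (A2). On a planar lattice, in the limit (\ref{limit}):

(a) For every $x\ge0$,
\begin{equation}
\frac1N\#\{i:r_i>mx\}\longrightarrow\Big(1+\frac{T_c}{T}\,x\Big)^{-\alpha}
\quad\mbox{in probability}.
\label{pareto}
\end{equation}
The Gini coefficient $\sum_{i,j}|r_i-r_j|/(2N\sum_ir_i)$ tends in probability to $(T+T_c)/(2T+T_c)$.

(b) The finite-dimensional distributions of $x\mapsto am\,u_{[x/m]}$ converge to those of a continuous stationary field $W\ge0$ on $\mathbb R^2$. It solves
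\begin{equation}
-\Delta W+1+\eta=\frac{\tau}{W},
\label{spde}
\end{equation}
where $\eta$ is white noise, and $W(x)$ has density proportional to $w^{\alpha-1}e^{-4\pi w}$ on $w>0$.
\end{theorem}

The law (\ref{pareto}) has infinite variance exactly when $T\le T_c$. The price field changes character at the same temperature.

\begin{theorem}
\label{th:zeros}
Almost surely, the field $W$ has no zeros if $T>T_c$, and its zero set has Hausdorff dimension $1-T/T_c$ if $0<T<T_c$.
\end{theorem}

\begin{theorem}
\label{th:other}
Assume (A1) and $\phi(y)=y^2/2$, and take the limit (\ref{limit}).

(a) On a ring, $r/m\to0$ in probability.

(b) On periodic hypercubic lattices of fixed dimension $d\ge3$, and on graphs of fixed connectivity whose Laplacian spectral gap is bounded away from zero, $r/m$ converges in law to an exponential variable of mean 1.
\end{theorem}

Random regular graphs with $c\ge3$ have such a gap with probability tending to 1, so part (b) covers the networks of Ref.~\cite{ws}.

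\section{Local Equilibrium}
\label{sec:local}

At zero temperature, prices and resources obey the Kuhn-Tucker condition $u_ir_i=0$. Near balance at positive temperature this is replaced by $u_i\langle r_i\rangle\approx T$. Define $\theta_i=\beta u_i\langle r_i\rangle$.

\begin{lemma}
\label{lem:local}
On all the networks above, $\langle\phi'(y)\rangle=\nabla u$, and each current has thermal variance at most $T/\gamma$. Moreover,
\begin{equation}
\int_0^\infty dx\,\big|\langle\Theta(\beta u_ir_i-x)\rangle-e^{-x}\big|=1-\theta_i,
\label{expo}
\end{equation}
and $\E(1-\theta)\to0$ in the limit (\ref{limit}).
\end{lemma}

\pf The Gibbs measure is uniformly log-concave. Hence every linear functional of $y$ of unit norm has variance at most $T/\gamma$, and $r_i$ has a log-concave density $p_i$~\cite{bl}. Differentiating $Z$ gives $\beta u_i=p_i(0)>0$. A log-concave density on the half line has a nondecreasing hazard rate, and its standard deviation is at most its mean~\cite{barlow}. The first property gives $\langle\Theta(\beta u_ir_i-x)\rangle\le e^{-x}$, and integration gives Eq.~(\ref{expo}).

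Let $X(y)$ be an affine vector field in the space of currents, with divergence $d_X$. The divergence theorem on the polyhedron $\{r\ge0\}$ reads
\[
d_X-\beta\langle X\cdot\phi'(y)\rangle
=-\sum_ip_i(0)\,\big\langle(\dv X)_i\,\big|\,r_i=0\big\rangle .
\]
Constant fields give $\langle\phi'(y)\rangle=\nabla u$. Next let $X$ be the orthogonal projection of $y-\langle y\rangle$ on the gradient flows. Then $d_X=N-1$ and $\dv X=r-\langle r\rangle$, so that
\begin{equation}
\sum_i(1-\theta_i)=1+\beta\langle X\cdot\phi'(y)\rangle
\le1+C\sqrt{N\langle|X|^2\rangle}.
\label{virial}
\end{equation}
Here we used $\langle X\rangle=0$ and the bounded thermal variance of $\phi'(y)=y+n(y)$.

Expand $r$ in orthonormal eigenvectors of $-\Delta$, with eigenvalues $\lambda_q$ and coefficients $\hat r_q$. Then $\langle|X|^2\rangle=\sum_{\lambda_q>0}{\rm var}(\hat r_q)/\lambda_q$. Each term is the variance of a unit functional of $y$, and
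\[
\sum_q{\rm var}(\hat r_q)=\sum_i{\rm var}(r_i)
\le\sqrt{cT/\gamma}\sum_i\langle r_i\rangle=\sqrt{cT/\gamma}\sum_i\Lambda_i .
\]
If $\nu(\delta)$ is the fraction of eigenvalues below $\delta$, it follows that $\E\langle|X|^2\rangle\le CN[\nu(\delta)+m/\delta]$. On our networks $\limsup_N\nu(\delta)\to0$ as $\delta\to0$, by Fourier transformation or by the gap. Eq.~(\ref{virial}) now gives $\E(1-\theta)\to0$. \done

Thus the prices nearly solve $\Lambda+\dv(\nabla u-\langle n\rangle)=T/u$. The next lemma compares them with any positive approximate solution. Choose a price scale $H$ and let $U=u/H$. In this lemma $\tau$ stands for $T/mH$. On planar lattices we take $H=1/am$, in agreement with $\tau=aT$.

\begin{lemma}
\label{lem:trial}
Let $\tilde u=H\tilde U$ be a trial price with $\tilde U\ge\varepsilon>0$ at all nodes, and let $\tilde n$ be any flow. Put $Y=\nabla\tilde u-\tilde n$ and $e=\langle n(y)\rangle-\tilde n$. Then
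\begin{eqnarray}
\tau\,\E\Big[\theta\,\Big|\frac1U-\frac1{\tilde U}\Big|\min(1,|U-\tilde U|)\Big]
&\le&\E\Big|\frac{\Lambda+\dv Y}m-\frac\tau{\tilde U}\Big|
+\frac\tau\varepsilon\,\E(1-\theta)\nonumber\\
&&+\frac c{2mH}\,\E\big[e^2;\,|\nabla(u-\tilde u)|\le|e|\big].
\label{trial}
\end{eqnarray}
\end{lemma}

\pf Let $\chi_i$ be $u_i-\tilde u_i$ truncated to $[-H,H]$, and let $D=\nabla(u-\tilde u)$. By Lemma~\ref{lem:local}, $\langle y\rangle-Y=D-e$. Summation by parts gives
\[
\sum_i\big(\langle r\rangle-\Lambda-\dv Y\big)_i\,\chi_i
=\sum_{(ij)}(D-e)_{ij}(\nabla\chi)_{ij}.
\]
On each link $\nabla\chi$ is $D$ times a number in $[0,1]$. The summand on the right is therefore nonnegative if $|D|>|e|$, and at least $-e^2$ otherwise. On the left, insert
\[
\frac{\langle r\rangle}m=\frac{\tau\theta}U
=\tau\theta\Big(\frac1U-\frac1{\tilde U}\Big)-\frac{\tau(1-\theta)}{\tilde U}+\frac\tau{\tilde U}.
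\]
The first term has the sign opposite to $\chi$. Dividing by $NmH$ and averaging gives Eq.~(\ref{trial}). \done

\section{The Price Field in the Continuum}
\label{sec:field}

\subsection{Dimensional reduction}

Let $V$ be smooth, with $V''$ bounded below by a positive constant and above by $K$. The equation
\begin{equation}
-\Delta\Phi+V'(\Phi)+\eta=0
\label{reg}
\end{equation}
on $\mathbb R^2$ can be written as
\begin{equation}
\Phi=-(K-\Delta)^{-1}\eta+K(K-\Delta)^{-1}\Psi(\Phi),\qquad\Psi(x)=x-V'(x)/K .
\label{picard}
\end{equation}
The function $\Psi$ is a nondecreasing strict contraction, and $K(K-\Delta)^{-1}$ is convolution with a probability density. Iteration therefore converges to a continuous stationary solution. Its maximum over a disc has all moments, so it grows at most polynomially. The iteration also shows that $\Phi$ increases when $V'$ or $\eta$ is decreased.

We use the following case of Theorem~4 of Ref.~\cite{adg}. {\it For such a potential $V$, Eq.~(\ref{reg}) has a unique continuous solution of polynomial growth, and $\Phi(x)$ has density proportional to $e^{-4\pi V}$.}

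\subsection{The logarithmic potential}

For $k=1,2,\dots$, define
\begin{equation}
s_k(x)=\frac{2\tau}{x+\sqrt{x^2+k^{-2}}}-\frac{x+\sqrt{x^2+1}}{2k},\qquad
V_k(x)=\int_1^x(1-s_k).
\end{equation}
Each $V_k''$ lies between two positive constants. As $k\to\infty$, $s_k(x)$ increases to $\tau/x$ for $x>0$ and to $+\infty$ for $x\le0$. The corresponding solutions $\Phi_k$ increase with $k$, and we define $W=\lim_k\Phi_k$. Positive and negative parts are denoted by $x^\pm$.

\begin{lemma}
\label{lem:field}
The field $W$ has the properties listed in Theorem~\ref{th:pareto}(b). As $k\to\infty$,
\begin{equation}
\E\big|s_k(\Phi_k(0))-\tau/W(0)\big|\to0,\qquad
\delta_k\equiv\E\max_{|x|\le1}\Phi_k(x)^-\to0 .
\label{kconv}
\end{equation}
If $g$ is continuous, with $\Delta g=1+\eta$ and $|g|\le\omega$ on the disc of radius $2\varepsilon$ about $x$, then
\begin{equation}
\sup_{|x'-x|<\varepsilon}W(x')\le C\,[W(x)+\varepsilon+\omega],
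\label{harnack}
\end{equation}
where $C$ depends only on $\tau$.
\end{lemma}

\pf We have $V_k(x)\to x-1-\tau\ln x$ for $x>0$, and $V_k(x)\to\infty$ for $x<0$. Also $V_k$ is at least its limit for $x\ge1$, and at least $V_1$ for $x\le1$. Dominated convergence gives the Gamma law of $W(x)$.

Integration against the explicit densities gives $\E s_k(\Phi_k)=1=\E(\tau/W)$. At a given point $s_k(\Phi_k)\to\tau/W$ almost surely, and $s_k(\Phi_k)\ge-(1+W)/k$. Scheff\'e's lemma gives the first limit in Eq.~(\ref{kconv}). Hence Eq.~(\ref{spde}) holds in the sense of distributions, with $\tau/W$ locally integrable.

On any disc there is a continuous $g$ with $\Delta g=1+\eta$. Then $-\Delta(\Phi_k-g)\ge-(1+W)/k$, and the right side tends to zero in $L^2$ of the disc. The increasing limit $W-g$ is thus lower semicontinuous and satisfies the mean value inequality, that is, it is superharmonic. Since $W>0$ almost everywhere, $W\ge0$ everywhere. Dini's theorem and dominated convergence give $\delta_k\to0$.

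In the setting of Eq.~(\ref{harnack}), superharmonicity bounds the mean of $W$ over the larger disc by $W(x)+2\omega$. The function $(W-g-\omega-\varepsilon)^+$ is at most $W$, and is positive only where $W>\varepsilon$. By Kato's inequality~\cite{kato}, its Laplacian is at least $-\tau/\varepsilon$. It is therefore at most $4[W(x)+2\omega]+\tau\varepsilon$ almost everywhere on the smaller disc, and everywhere by lower semicontinuity. This proves Eq.~(\ref{harnack}), which implies that $W$ is continuous at its zeros. On the open set $\{W>0\}$ the function $\tau/W$ is locally bounded, so $W$ is continuous there too. \done

\section{Resource Distribution}
\label{sec:resource}

We now prove Theorem~\ref{th:pareto} for the quadratic cost. Let $\ell=1/m$ and $H=\ell/a$. For fixed $k$, let $v$ be the unique solution on the planar lattice of
\begin{equation}
\Lambda-\Delta v=m\,s_k(v/H).
\label{lattice}
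\end{equation}
The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:lattice}
In the limit (\ref{limit}), the field $x\mapsto v_{[x/m]}/H$ converges in law to $\Phi_k$, uniformly on compact sets, and its maximum modulus over a disc has bounded moments. For Lipschitz $F$, the variance of $N^{-1}\sum_iF(v_i/H)$ is $O(1/Nm^2)$.
\end{lemma}

\subsection{Prices}

The field $v$ may be negative, so it has to be lifted before it can serve as a trial price. Fix a smooth function $B\ge0$, supported in the unit disc and with integral 2. Let
\begin{equation}
M_j=\max_{|i-j|\le\ell}v_i^-,\qquad
z_i=\ell^{-2}\sum_jB\big((i-j)/\ell\big)M_j,\qquad
\tilde u=v+z+\varepsilon H,
\label{lift}
\end{equation}
with $0<\varepsilon<1$. For small $m$ we have $z\ge v^-$, and hence $\tilde U\ge\varepsilon$. Each node is the barycenter of its neighbors, so a Taylor expansion of $B$ gives
\[
\E z/H+\E|\Delta z|/m\le C\,\E M/H\longrightarrow C\delta_k,
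\]
with $C$ independent of $k$.

Apply Lemma~\ref{lem:trial} with $\tilde n=0$. Its last term vanishes, since $n=0$. We have $(\Lambda-\Delta\tilde u)/m=s_k(v/H)-\Delta z/m$, and $\tilde U$ differs from $v^+/H+\varepsilon$ by at most $z/H$. By Lemmas~\ref{lem:local} and \ref{lem:lattice}, the upper limit of the right side of Eq.~(\ref{trial}) is at most
\[
\E\Big|s_k(\Phi_k)-\frac\tau{\Phi_k^++\varepsilon}\Big|+\frac{C\delta_k}{\varepsilon^2}.
\]
By Eq.~(\ref{kconv}) this vanishes as $k\to\infty$ and then $\varepsilon\to0$.

On the left side of Eq.~(\ref{trial}), $\theta\to1$ in probability. If $\tilde U\le R$ and $|U-\tilde U|\ge\delta$, then $|1/U-1/\tilde U|\ge\delta/[R(R+\delta)]$. Moreover $\limsup\E\tilde U$ is bounded uniformly in $k$ and $\varepsilon$, because $\Phi_k\le W$. Therefore, for every $\delta>0$,
\begin{equation}
\lim_{k\to\infty}\limsup\ \Prob\big(|U-v/H|>\delta\big)=0,
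\label{close}
\end{equation}
where the inner limit is (\ref{limit}). Since all nodes are equivalent and $\Phi_k\to W$, this proves Theorem~\ref{th:pareto}(b).

Together with Lemma~\ref{lem:lattice}, Eq.~(\ref{close}) has two further consequences. The empirical distribution of the $U_i$ converges in probability to the law of $W(0)$. Also, $U_i-U_j\to0$ in probability for nodes at a fixed distance.

\subsection{Resources}

By Eq.~(\ref{expo}), $\beta u_ir_i$ is asymptotically a unit exponential variable ${\cal E}$, independent of the capacities. Hence $r_i/m$ converges in law to $\tau{\cal E}/W$, and
\[
\Prob(\tau{\cal E}/W>x)=\E\,e^{-xW/\tau}=\Big(1+\frac x{4\pi\tau}\Big)^{-\alpha}.
\]
This is the right side of Eq.~(\ref{pareto}). It remains to show that the thermal fluctuations average out in a single configuration.

Take distinct nodes $i,j$ at a fixed distance, and a shortest path between them. Adding a constant current along the path changes only $r_i$ and $r_j$, and conserves their sum. Condition on the line in the space of currents generated by this move. The allowed part of the line is parametrized by $r_i\in[0,r_i+r_j]$, and on it the logarithm of the density varies by at most
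\[
C(r_i+r_j)\Big(1+r_i+r_j+\sum_{\rm path}|y|\Big).
\]
This tends to zero in probability. Indeed $r/m$ and $y-\nabla u$ are tight, and $m\nabla u=\nabla U/a\to0$.

Every subsequential limit of $(\beta u_ir_i,\beta u_ir_j,U_i)$ therefore has the form $(AS,(1-A)S,W)$, with $A$ uniform on $[0,1]$ and independent of $(S,W)$. Given $W$, the variable $AS$ is a unit exponential. The characteristic function of $\ln A$ has no zeros, so this determines the conditional law of $S$, which must have density $se^{-s}$. Thus $AS$ and $(1-A)S$ are unit exponentials, independent of each other and of $W$.

For bounded continuous $F$, put $\bar F(w)=\E F(\tau{\cal E}/w)$ and $X_i=F(r_i/m)-\bar F(U_i)$. We have shown that $\E X_iX_j\to0$. Averaging over balls of a large fixed radius gives $N^{-1}\sum_iX_i\to0$ in mean square. Since $N^{-1}\sum_i\bar F(U_i)\to\E\bar F(W)$ in probability, Eq.~(\ref{pareto}) follows.

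Finally, $N^{-1}\sum_ir_i/m\to1$, which is the mean of the limiting law. The empirical distribution thus converges together with its first moment, and the Gini coefficient tends to
\[
1-\int_0^\infty dx\Big(1+\frac x{\alpha-1}\Big)^{-2\alpha}=\frac\alpha{2\alpha-1}.
\]

\section{General Cost Functions}
\label{sec:general}

The quadratic form of the cost was used above only in deriving Eq.~(\ref{close}). We now derive it under (A2). The point is that planar currents diverge near balance. The extra force $n(y)$ then depends only on the sign of the current, which is determined on scales much smaller than $\ell$.

Fix $k$ and let
\begin{equation}
K=\sup V_k'',\qquad\kappa=Kam^2,\qquad G=(\kappa-\Delta)^{-1},\qquad g=-G\xi .
\label{green}
\end{equation}
Define the trial force and the price correction
\[
\tilde n=n_\infty\,{\rm sgn}(\nabla g),\qquad\psi=G\dv\tilde n .
\]
We use the bounds (\ref{gbounds}) on $G$, and constants may depend on $k$.

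{\em Divergence of the currents - } On a given link, $\nabla g$ is a linear combination of the $\xi_j$ with bounded coefficients. All links are equivalent, so its variance is $(2/cN)\sum_q\lambda_q/(\kappa+\lambda_q)^2$, which is of order $\ln\ell$. By Lyapunov's theorem $\nabla g$ is asymptotically Gaussian after normalization, and $|\nabla g|\to\infty$ in probability.

{\em Smallness of the correction - } Fix $\delta>0$. The nodes at distance more than $\delta\ell$ from a link contribute a bounded amount to the variance of $\nabla g$. Omit them from the definition of $\tilde n$, and call the result $\tilde n'$. Then $\|\tilde n-\tilde n'\|_2\to0$, the mean of $\tilde n'$ tends to zero, and its values on links more than $3\delta\ell$ apart are independent.

The sum of $|\nabla G|$ is at most $C\ell$ over all links, and at most $C\delta\ell$ over any disc of radius $3\delta\ell$. Hence $G\dv\tilde n'$ has mean $o(\ell)$ and variance at most $C\delta\ell^2$, and it differs from $\psi$ by $o(\ell)$ in $\|\cdot\|_2$. As $\delta$ is arbitrary, $\|\psi\|_2=o(\ell)$. The bounds (\ref{gbounds}) also give $|\psi|\le C\ell$, and $|\psi_i-\psi_j|\le Cd\,[1+\ln(\ell/d)]$ for $d=|i-j|\le\ell$. Consequently
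\begin{equation}
\E\max_{|j-i|\le\ell}|\psi_j|=o(H).
\label{psi}
\end{equation}

{\em The trial price - } Replace $v$ by $v+\psi$ throughout Eq.~(\ref{lift}), and let $Y=\nabla\tilde u-\tilde n$. Then
\[
\Lambda+\dv Y=m\,s_k(v/H)-\kappa\psi-\Delta z .
\]
Since $\kappa H=Km$, Eq.~(\ref{psi}) shows that the previous estimate of the first term in Eq.~(\ref{trial}) is unchanged.

For the last term, note that $\nabla(\tilde u-g)$ is tight. Indeed $\|\nabla\psi\|_2\le\|\tilde n\|_2$ and $\E|\nabla z|\le C\,\E M/\ell\le C$. Also $v-g=H\kappa G\,\Psi(v/H)$ by Eq.~(\ref{latpicard}), and the operator $\kappa\nabla G$ has norm at most $\sqrt\kappa$, so $\|\nabla(v-g)\|_2\le C$.

The quantity $e=\langle n\rangle-\tilde n$ is bounded. On the event $|\nabla(u-\tilde u)|\le|e|$, the difference $\langle y\rangle-\nabla g$ is therefore tight as well. The thermal variance of $y$ is bounded and $|\nabla g|\to\infty$. Hence on this event, with probability tending to 1, $y$ is large and has the sign of $\nabla g$, so that $e\to0$. The last term of Eq.~(\ref{trial}) thus tends to zero. This proves Eq.~(\ref{close}) and completes the proof of Theorem~\ref{th:pareto}.

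\section{The Critical Temperature}
\label{sec:critical}

We prove Theorem~\ref{th:zeros}. Note that $1-T/T_c=2-\alpha$, and that $\Prob(W(x)\le\varepsilon)$ is of order $\varepsilon^\alpha$ for small $\varepsilon$.

\subsection{Upper bound}

A local solution of $\Delta g=1+\eta$ is H\"older continuous with every exponent below 1. Fix $\delta>0$, and divide a unit square into squares of side $\varepsilon=2^{-j}$. By Eq.~(\ref{harnack}), applied to $g-g(x)$, almost surely for all large $j$ any square containing a zero has $W\le\varepsilon^{1-\delta}$ at its center. The expected number of such centers is at most $C\varepsilon^{\alpha(1-\delta)-2}$. By Markov's inequality and the Borel-Cantelli lemma, there are no zeros if $\alpha>2$, and the dimension is at most $2-\alpha$ if $\alpha<2$.

\subsection{Choice of scale}

Now let $\alpha<2$ and $0<\sigma<2-\alpha$. Fix $0<\delta<1/20$ such that
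\begin{equation}
\sigma+(\alpha+5\delta)(1+\delta)<2 .
\label{room}
\end{equation}
We will find zeros as limits of a branching family of nested squares. The Cameron-Martin theorem and Gaussian concentration~\cite{bog} are used repeatedly. Constants may depend on $\tau$, $\sigma$ and $\delta$.

For an axis-parallel square $Q$ of side $|Q|$, let $\eta_Q$ be the mean of $\eta$ on $Q$. Let $h_Q$ be the logarithmic potential of $(\eta-\eta_Q)1_Q$, that is, the solution of $-\Delta h_Q=(\eta-\eta_Q)1_Q$ vanishing at infinity. The size of the noise near the origin on the scale $s$ is measured by
\[
X(s)=\sup\big\{\,|Q|\,|\eta_Q|+|Q|^{-1}\sup|h_Q|\ :\ 0\in Q,\ s\le|Q|\le4s\,\big\}.
\]
This is an almost surely finite Gaussian seminorm, whose law does not depend on $s$. The field $W(sx)/s$, which we call $W$ {\it rescaled by} $s$, solves Eq.~(\ref{spde}) with the white noise $s\eta(sx)$ and with $s$ in place of the constant 1.

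\begin{lemma}
\label{lem:scale}
There are a constant $b$ and arbitrarily small numbers $\rho$ such that, after rescaling by some $s=s(\rho)\le1$,
\begin{equation}
\Prob\big(W(0)\le\rho,\ X(1)\le b,\ X(\rho)\le b\big)\ge\rho^{\alpha+5\delta}.
\label{scale}
\end{equation}
\end{lemma}

\pf Evaluate the seminorm $X(s)$ on $f\in L^2$. By H\"older's inequality, it is at most $Cs^{-1/3}$ times the $L^{3/2}$ norm of $f$ on $[-4s,4s]^2$. For $J$ consecutive dyadic scales $s_1>\dots>s_J$, these squares define $J-1$ annuli and one innermost square. Let $f_l$ be the $L^2$ norm of $f$ on the $l$th of these pieces. Then
\[
\sum_jX(s_j)\le C\sum_j\sum_{l\ge j}2^{-(l-j)/3}f_l\le C\sqrt J\,\|f\|_{L^2}.
\]
Gaussian concentration now gives $\Prob\big(\sum_jX(s_j)>CJ+Cx\sqrt J\big)\le e^{-x^2/2}$.

Take $\varepsilon=2^{-M}$, $J=\lfloor\delta M\rfloor$ and $x=2\sqrt M$. Outside an event of probability $2e^{-2M}=o(\varepsilon^\alpha)$, we have $X\le b$ for one of the $J$ largest and one of the $J$ smallest dyadic scales in $[\varepsilon,1]$, with $b$ independent of $M$. Hence there is a deterministic pair $s,s'$ of such scales with
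\[
\Prob\big(W(0)\le\varepsilon,\ X(s)\le b,\ X(s')\le b\big)\ge\varepsilon^\alpha/(CJ^2).
\]
Rescale by $s$ and put $\rho=s'/s$. Since $\varepsilon/s\le\rho\le\varepsilon^{1-2\delta}$, Eq.~(\ref{scale}) follows for large $M$. \done

\subsection{A tree of squares}

From now on $\rho$ is given by Lemma~\ref{lem:scale} and is sufficiently small, and $t=\ln(1/\rho)$. The definitions are stated for a unit square $Q$, and apply to smaller squares by translation and rescaling.

Divide $Q$ into {\it cells} of side $\lambda$, where $1/\lambda=\lfloor1/(t^2\rho)\rfloor$. In each cell contained in the middle ninth of $Q$, place a concentric square of side $\rho$. These squares are the {\it children} of $Q$. On $Q$ the noise splits into independent parts,
\begin{equation}
\eta=\eta_Q+\eta^c+\sum_{Q'}(\eta-\eta_{Q'})1_{Q'},
\label{split}
\end{equation}
where the sum is over the children. The coarse part $\eta^c$ is the projection of $\eta$ on the space ${\cal H}$ of functions in $L^2(Q)$ that have mean zero and are constant on each child.

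Let $h=\sum_{Q'}h_{Q'}$. We call $Q$ {\it regular} if $|h|\le t\rho$ everywhere and, for every child $Q'$, $|h-h_{Q'}|\le\rho$ on the cell of $Q'$. Then
\begin{equation}
\Prob(Q\mbox{ is not regular})\le e^{-t^2/C}\le\rho^3 .
\label{regular}
\end{equation}
To see this, note that $\sup|h_{Q'}|/\rho$ has a fixed law with a Gaussian tail, and that $h_{Q'}$ has variance at most $C\rho^4/d^2$ at distance $d\ge\rho$ from $Q'$. Within distance $\lambda/4$ of any cell, the contribution of the other cells to $h$ is harmonic, with variance at most $C\rho^4t/\lambda^2\le C\rho^2/t^3$. By the mean value property and Gaussian concentration, its maximum modulus on the cell exceeds $\rho$ with probability at most $e^{-t^3/C}$. A union bound over the cells gives Eq.~(\ref{regular}). Outside $Q$ one uses the maximum principle.

Fix a smooth function $R\ge0$ that vanishes on the middle ninth of $Q$ and equals 1 on $\partial Q$. Let $C_0=\sup_Q|\Delta R|$, $D=b+2$ and $D'=D+C_0B$, where the constant $B$ will be chosen below in terms of $b$ and $\tau$. We call $Q$ {\it quiet} if $\sup|h_Q|\le b+2$, and {\it low} if
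\[
\eta_Q\ge D+C_0\max_{\partial Q}W .
\]
Given a child $Q'$, let $\zeta=(b+3)\rho$ on its cell and $\zeta=t\rho$ elsewhere. We call $Q'$ {\it good} if $\eta^c$ satisfies the following two conditions.

(G1) The logarithmic potential of $\eta^c$ has maximum modulus less than $b+1$, and the mean of $\eta^c$ on $Q'$ exceeds $D'/\rho$.

(G2) There is a continuous function $S\ge\zeta+\rho$ on $\bar Q$ such that
\[
-\Delta S+\eta^c+D\ge\frac\tau{S-\zeta}\ \mbox{ in }Q,\qquad
S+\zeta<B\rho\ \mbox{ on }\bar Q' .
\]
Condition (G2) is measurable. In fact it is open in the uniform norm of the potential of $\eta^c$, since adding $f$ to that potential is compensated by adding $\sup|f|-f$ to $S$.

\begin{lemma}
\label{lem:descend}
If $Q$ is regular and has a good child $Q'$, then $Q$ is quiet. If in addition $Q$ is low and $Q'$ is quiet, then $Q'$ is low and $W\le B|Q'|$ on $\bar Q'$.
\end{lemma}

\pf The first claim follows from (G1) and $|h|\le t\rho$. Under the further hypotheses $|h|\le\zeta$. Consider $\tilde S=S-h+R\max_{\partial Q}W$. It satisfies $\tilde S\ge S-\zeta>0$, and $\tilde S\ge W$ on $\partial Q$. By Eq.~(\ref{split}),
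\[
-\Delta\tilde S+\eta\ge-\Delta S+\eta^c+D\ge\tau/\tilde S,
\]
whereas $-\Delta W+\eta\le\tau/W$. On the open set where $W>\tilde S$, the difference $W-\tilde S$ is thus subharmonic, with zero boundary values. This set must be empty, so $W\le S+\zeta<B\rho$ on $\bar Q'$. Finally $\eta_Q\ge0$, so (G1) gives $\rho\,\eta_{Q'}\ge D'$, and $Q'$ is low. \done

\begin{lemma}
\label{lem:good}
For a suitable $B$, each child is good with probability at least $\rho^{(\alpha+5\delta)(1+\delta)}/C$.
\end{lemma}

\pf Place the origin at the center of $Q'$, and take the rescaled field $W$ of Lemma~\ref{lem:scale}. Suppose that the event in Eq.~(\ref{scale}) occurs and that $Q$ is regular. This has probability at least $\rho^{\alpha+5\delta}/2$, and it implies $|h|\le\zeta$.

Let $Q''$ be the square of side $4\rho$ centered at the origin. The function $g=-h_{Q''}+(s+\eta_{Q''})|x|^2/4$ satisfies $\Delta g=s+\eta$ and $|g|\le C(1+b)\rho$ for $|x|\le2\rho$. Since Eq.~(\ref{harnack}) is invariant under rescaling, $W\le C(1+b)\rho$ on $\bar Q'$.

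Choose a smooth function $z$ that equals $(2b+7)\rho$ near $Q'$, equals $(2t+1)\rho$ outside the cell of $Q'$, and takes intermediate values elsewhere, with $|\Delta z|\le Ct\rho/\lambda^2$. Put
\[
S=W+h+z,\qquad f=\Delta z+\frac{D''}\rho\,(1_{Q'}-\rho^21_Q),\qquad D''=D'+b+1 .
\]
Then $S-\zeta\ge W+\rho$. Also $S+\zeta<B\rho$ on $\bar Q'$ for a constant $B$ depending only on $b$ and $\tau$, which we now fix. Since $s\le1$ and $|\eta_Q|\le b$,
\[
-\Delta S+(\eta^c+f)+D\ge\frac\tau W-s-\eta_Q+D-D''\rho\ge\frac\tau{S-\zeta}.
\]
Thus $\eta^c+f$ satisfies (G2). It also satisfies (G1). Indeed, the potential of $\eta^c$ is $h_Q-h$, that of $f$ is $O(t\rho)$, and the mean of $\eta^c+f$ on $Q'$ is at least $(D''-b)/\rho-b-D''\rho>D'/\rho$.

The function $f$ is deterministic and belongs to ${\cal H}$, and $\|f\|_{L^2}\le D''+C/t$. Let ${\cal G}$ be the set defined by (G1) and (G2). The Cameron-Martin formula and H\"older's inequality give
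\[
\rho^{\alpha+5\delta}/2\le\Prob(\eta^c+f\in{\cal G})\le C\,\Prob(\eta^c\in{\cal G})^{1/(1+\delta)},
\]
which is the claim. \done

\subsection{Lower bound}

Following Hawkes and Peres~\cite{hawkes}, we test the dimension with an independent percolation. Retain each descendant of a unit square independently with probability $\rho^\sigma$. Let ${\cal N}\le\rho^{-2}$ be the number of good retained children of a square. By Lemma~\ref{lem:good} and Eq.~(\ref{room}), $\E{\cal N}\ge4$ for small $\rho$.

Let ${\cal S}_0(Q)$ be the event that $Q$ is quiet. Let ${\cal S}_{j+1}(Q)$ be the event that $Q$ is regular and has a good retained child $Q'$ for which ${\cal S}_j(Q')$ occurs. These events decrease with $j$, by the first part of Lemma~\ref{lem:descend}. They depend only on $(\eta-\eta_Q)1_Q$ and on the retentions below $Q$, and their probabilities $q_j$ do not depend on $Q$. By Eq.~(\ref{split}), the events for different children are independent of each other and of $\eta^c$.

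For small $\rho$ we have $q_0\ge\rho^2$. If $q_j\ge\rho^2$, then
\[
q_{j+1}\ge1-\E(1-\rho^2)^{\cal N}-\rho^3\ge\tfrac12\rho^2\,\E{\cal N}-\rho^3\ge\rho^2 .
\]
Hence ${\cal S}_\infty=\bigcap_j{\cal S}_j$ has positive probability for the unit square $Q$.

Adding $A1_Q$ to $\eta$, with $A>0$, leaves ${\cal S}_\infty$ unchanged, raises $\eta_Q$ by $A$ and does not raise $W$. Taking $A$ large and using the Cameron-Martin theorem, we find that with positive probability ${\cal S}_\infty$ occurs and $Q$ is low. On this event there is an infinite nested chain of retained squares, each of them regular, quiet and good. By Lemma~\ref{lem:descend}, $W\le B\rho^j$ on the $j$th square. Thus $W$ vanishes at the limit point of the chain.

A set of diameter at most $\rho^j$ meets boundedly many squares of generation $j$, and each of these is retained together with its ancestors with probability $\rho^{j\sigma}$. By a covering argument, a set of dimension less than $\sigma$ that is independent of the retentions almost surely contains no such limit point. The zero set of $W$ therefore has dimension at least $\sigma$ with positive probability. Its dimension is almost surely constant, because white noise is ergodic under translations. Letting $\sigma\uparrow2-\alpha$ proves Theorem~\ref{th:zeros}.

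\section{Networks of Other Dimensions}
\label{sec:other}

We prove Theorem~\ref{th:other}. For the quadratic cost, Lemma~\ref{lem:local} gives $\Delta u=\Lambda-\langle r\rangle$.

{\em The ring - } Let $l$ be a fixed multiple of $l_0=\lfloor m^{-3/4}\rfloor$. Then
\[
u_{i+l}-2u_i+u_{i-l}=\sum_{|j|<l}(l-|j|)\big(\xi_{i+j}+m-\langle r_{i+j}\rangle\big).
\]
The terms in $\xi$ give an asymptotically Gaussian variable of order $l^{3/2}\gg1/m$. The other terms have mean modulus $O(l^2m)\ll1/m$. For any fixed $R$, the probability that $mu\le R$ at all three nodes therefore tends to zero.

By Roth's theorem~\cite{roth}, for each $\delta>0$ there is an $M$ such that every subset of $\{1,\dots,M\}$ with at least $\delta M$ elements contains a three-term progression. Applying this to the nodes $l_0,2l_0,\dots,Ml_0$ gives $\limsup\Prob(mu\le R)\le\delta$. Thus $mu\to\infty$ in probability, and $\langle r\rangle\le T/u$ gives part (a).

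{\em Higher dimensions and graphs with a gap - } Let $\bar\xi=N^{-1}\sum_i\xi_i$ and $g=-(m^2-\Delta)^{-1}(\xi-\bar\xi)$. The variance of $g_i$ is bounded if there is a gap. For $d\ge3$ it is at most $C\int_{|q|\le C}d^dq\,(m^2+q^2)^{-2}\le C/m$. In either case $\|g\|_6\le Cm^{-1/2}$.

Take $H=T/m$, so that $\tau=1$ in Lemma~\ref{lem:trial}. Let $z=(g+H/2)^-$ and $\tilde u=H+g+z$. Then $\tilde U\ge1/2$ and $\E z\le(2/H)^5\|g\|_6^6\le Cm^2$. Both $\tilde U$ and
\[
(\Lambda-\Delta\tilde u)/m=1+\bar\xi/m-mg-\Delta z/m
\]
tend to 1 in $\|\cdot\|_1$. Lemma~\ref{lem:trial} gives $U\to1$ in probability, and Eq.~(\ref{expo}) gives part (b).

\section{Conclusion}

We have determined the equilibrium resource distribution of nearly balanced networks on the three regular planar lattices. It is a Pareto law with exponent $1+T/T_c$, for all capacity distributions and costs satisfying (A1) and (A2). In particular, friction of any strength leaves the law unchanged. On random regular graphs with quadratic cost the limit is exponential, so the power law is an effect of the planar geometry. The limiting price field acquires zeros below $T_c$, and their dimension grows linearly as the temperature is lowered.

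The results concern the limit $m\to0$ at a fixed positive temperature. We have not shown how far the power law extends at a given $m$, and we make no claim about a singularity of the free energy at $T_c$. Whether $W$ has zeros at $T=T_c$ is open.

Costs that grow faster or slower than quadratically are also open. Since planar currents diverge near balance, we expect such costs to drive the effective value of $T/T_c$ to zero or to infinity respectively. The anharmonic cost would then lead to condensation at every temperature. We have not proved this.

\appendix

\section{Convergence of the Regularized Lattice Equation}
\label{app}

We use the notation of Eq.~(\ref{green}), with $k$ fixed. The local central limit theorem and its difference estimates~\cite{ll}, integrated in time and periodized, give the following standard bounds. With $d=1+|i-j|$,
\begin{equation}
0\le G(i,j)\le C\Big(1+\ln^+\frac\ell d\Big)e^{-d/C\ell},\qquad
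|\nabla G|\le\frac Cd\,e^{-d/C\ell},\qquad
|\nabla_i\nabla_jG|\le\frac C{d^2}\,e^{-d/C\ell}.
\label{gbounds}
\end{equation}
They also show that $aG(0,[\ell x])$ converges, locally uniformly in $x\ne0$, to the kernel of the continuum operator $(K-\Delta)^{-1}$. The honeycomb lattice reduces to the triangular one on eliminating a sublattice.

Eq.~(\ref{lattice}) is equivalent to
\begin{equation}
v/H=g/H+P\,\Psi(v/H),\qquad P=\kappa G,
\label{latpicard}
\end{equation}
where $P$ is a stochastic matrix and $\Psi(x)=x-V_k'(x)/K$. By Eq.~(\ref{gbounds}) and the Marcinkiewicz-Zygmund inequality, for every $p\ge2$ and $|i-i'|\le\ell$,
\[
\|g_i/H\|_p\le C_p,\qquad
\|(g_i-g_{i'})/H\|_p\le C_p\big(|i-i'|/\ell\big)^{1/2}.
\]
Since $\Psi$ is a strict contraction, the first bound also holds for $v$. So does the second, because $\sum_j|P_{ij}-P_{i'j}|\le C|i-i'|/\ell$. Kolmogorov's criterion gives tightness of the interpolated fields $g/H$ and $v/H$, and bounded moments of their local maxima.

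By Lyapunov's theorem, $g/H$ converges in law to $-(K-\Delta)^{-1}\eta$. The rescaled kernel $P$ converges to that of $K(K-\Delta)^{-1}$, with uniformly exponential tails. Every subsequential limit of $v/H$ therefore solves Eq.~(\ref{picard}) and has uniformly bounded moments. By contraction in the norm $\sup_x\E|\Phi(x)|$, it equals $\Phi_k$.

Finally, change one variable $\xi_j$ by $x$. The resulting change $v'$ in $v$ solves $(-\Delta+w)v'=-x1_j$, where $w_i\ge(m/H)\inf V_k''$ at every node. By the maximum principle $v'$ has a constant sign, and summing the equation gives $\sum_i|v_i'|\le CH|x|/m$. For Lipschitz $F$, the average $N^{-1}\sum_iF(v_i/H)$ thus changes by at most $C|x|/Nm$. The Efron-Stein inequality bounds its variance by $C/Nm^2$. This proves Lemma~\ref{lem:lattice}.

\begin{thebibliography}{99}

\bibitem{ws} K.~Y.~M.~Wong and D.~Saad, {\it Inference and optimization of real edges on sparse graphs - a statistical physics perspective}, arXiv:cond-mat/0609367 (2006).

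\bibitem{ws0} K.~Y.~M.~Wong and D.~Saad, Phys.~Rev.~E {\bf 74}, 010104(R) (2006).

\bibitem{lp} L.~Levine and Y.~Peres, Potential Anal. {\bf 30}, 1 (2009).

\bibitem{lmpu} L.~Levine, M.~Murugan, Y.~Peres and B.~E.~Ugurcan, Ann.~Henri Poincar\'e {\bf 17}, 1677 (2016).

\bibitem{bps} A.~Bou-Rabee, Y.~Peres and E.~Sava-Huss, arXiv:2604.13968 (2026).

\bibitem{bp} A.~Bou-Rabee and C.~Panagiotis, arXiv:2609.02829 (2026).

\bibitem{ps} G.~Parisi and N.~Sourlas, Phys.~Rev.~Lett. {\bf 43}, 744 (1979).

\bibitem{klp} A.~Klein, L.~J.~Landau and J.~F.~Perez, Commun.~Math.~Phys. {\bf 94}, 459 (1984).

\bibitem{adg} S.~Albeverio, F.~C.~De~Vecchi and M.~Gubinelli, Ann.~Probab. {\bf 48}, 1693 (2020); theorem numbering as in arXiv:1812.04422.

\bibitem{super} G.~Wilk and Z.~W\l odarczyk, Phys.~Rev.~Lett. {\bf 84}, 2770 (2000); C.~Beck and E.~G.~D.~Cohen, Physica A {\bf 322}, 267 (2003).

\bibitem{bm} J.-P.~Bouchaud and M.~M\'ezard, Physica A {\bf 282}, 536 (2000).

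\bibitem{dmz} R.~C.~Dalang, C.~Mueller and L.~Zambotti, Ann.~Probab. {\bf 34}, 1423 (2006).

\bibitem{bl} H.~J.~Brascamp and E.~H.~Lieb, J.~Funct.~Anal. {\bf 22}, 366 (1976).

\bibitem{barlow} R.~E.~Barlow and F.~Proschan, {\it Statistical Theory of Reliability and Life Testing} (Holt, Rinehart and Winston, New York, 1975).

\bibitem{kato} T.~Kato, Israel J.~Math. {\bf 13}, 135 (1972).

\bibitem{bog} V.~I.~Bogachev, {\it Gaussian Measures} (American Mathematical Society, Providence, RI, 1998).

\bibitem{hawkes} J.~Hawkes, J.~London Math.~Soc. {\bf 24}, 373 (1981); Y.~Peres, Commun.~Math.~Phys. {\bf 177}, 417 (1996).

\bibitem{roth} K.~F.~Roth, J.~London Math.~Soc. {\bf 28}, 104 (1953).

\bibitem{ll} G.~F.~Lawler and V.~Limic, {\it Random Walk: A Modern Introduction} (Cambridge University Press, Cambridge, UK, 2010).

\end{thebibliography}

\end{document}
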